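\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathcal{D}}
\newcommand{\IB}{\mathcal{R}}
\newcommand{\Ls}{\mathcal{L}^\star}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\begin{document}
\title{Randomization Makes One Layer a Universal Encoder\\ If and Only If the Noise Is Not Log-Concave}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A good representation keeps the information that predicts the label and little else. Noise injection is a common way to limit the \emph{information complexity} (IC), the mutual information between inputs and representations. This paper determines which kinds of noise allow a layer of threshold units to do so optimally. The layer receives the data together with independent noise inputs of a given law with finite variance, and its whole output is the representation. If the law is not log-concave, one layer can emulate every encoder with finite output: the output can be read from the layer, and almost nothing else about the input can. In particular, Dropout at any fixed rate, applied to a replicated input, lets one layer approach the information bottleneck curve of every task with square-integrable inputs. If the law is log-concave, or if there is no noise, the layer misses every interior point of the curve, for every classification task with overlapping classes and a continuous positive input density. This gap persists for every width and however many inputs are encoded jointly. It also applies to restricted Boltzmann machines, to quantizers with convex cells, and to activation patterns of deep ReLU networks.
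\end{abstract}

\section{Introduction}

An encoder is judged by what it removes as well as by what it keeps. The information bottleneck (IB) method~\cite{tpb} asks for a representation $U$ of an input $X$ that predicts a label $Y$ while $I(X;U)$ stays small. This quantity enters several generalization bounds~\cite{sst,vpr,kdjh}, and a number of training methods control it by injecting noise~\cite{vib,infodrop}. The noise can be Gaussian, or logistic as in a restricted Boltzmann machine (RBM), or Bernoulli as in Dropout~\cite{dropout}.

For activation functions, it is known which choices matter for approximation. A network with one hidden layer and a continuous activation is universal exactly when the activation is not a polynomial~\cite{hornik,leshno}. We prove a theorem of the same kind for the noise.

\subsection{Focus and Related Work}

Vera, Piantanida and Rey Vega~\cite{vpr} call $I(X;U)$ the information complexity, and bound it for RBMs and for threshold layers with Dropout. They observe that approximation theory does not describe what randomized encoders can represent, and that it is unclear whether noise is necessary. We take up both points: \emph{which noise, if any, does a layer need in order to reach the best tradeoff between cross-entropy and IC?}

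The closest positive results are the universal approximation theorems for stochastic feed-forward networks~\cite{montufar} and Dropout networks~\cite{manita}. They concern the output of a network after its hidden layers have been discarded, and do not control the IC of those layers. Here there is one layer and nothing is discarded, so the noise must do all of the forgetting.

The closest negative results separate deterministic from stochastic encoders of a single input; see~\cite{dib} for the deterministic problem and~\cite{bansal} for a recent separation. Such gaps vanish when many inputs are encoded jointly, since deterministic block encoders approach the IB curve~\cite{cw,sfrl}. Convex cells, too, cost nothing in some classical settings. They suffice for optimal quantization under squared error~\cite{gl}, and optimal partitions for classification can be taken convex in the space of label posteriors~\cite{burshtein}. We show that convexity in the \emph{input} space has a cost that no block length removes.

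Several of our tools are borrowed. Revealing a function of the input, and nothing else, through very simple randomized outputs is the idea of randomized encodings in cryptography~\cite{ik,aik}. Lemma~\ref{lem:disclose} implements conditional disclosure of secrets~\cite{gikm} with hyperplanes. Lemma~\ref{lem:distill} is in the spirit of the distillation of weak resources in~\cite{ck,bk}. The converse uses rate-distortion duality~\cite{csiszar}, a conditioning step related to~\cite{rt}, and midpoints of couplings as in entropic proofs of the Pr\'ekopa--Leindler inequality~\cite{grst}.

\subsection{Contributions}

\begin{itemize}
\item Theorem~\ref{thm:universal} shows that any failure of log-concavity in the noise, however slight, makes one threshold layer a universal encoder.
\item Theorem~\ref{thm:barrier} shows that encoders with log-concave likelihoods stay a constant number of nats per input away from the IB curve, uniformly in the block length. The input distribution need not be log-concave.
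\item Together they characterize the noise laws that reach the curve (Corollary~\ref{cor:dichotomy}). Threshold layers with Dropout fall on one side and plain RBMs on the other.
\end{itemize}

Section~\ref{sec:model} gives the definitions and Section~\ref{sec:main} the main results. Section~\ref{sec:cases} applies them to specific models. The two theorems are proved in Sections~\ref{sec:proof1} and~\ref{sec:proof2}, and Section~\ref{sec:summary} concludes. Auxiliary results are in the Appendix.

\subsection*{Notation and conventions}

Logarithms are natural. We write $H$, $I$ and $\KL$ for entropy, mutual information and relative entropy, and $h_2$ for binary entropy. The Euclidean norm is $\|\cdot\|$, total variation is $\|\cdot\|_{\TV}\in[0,1]$, and $\mathsf W_2$ is the quadratic Wasserstein distance. The floor $\fl{\cdot}$ acts on each coordinate. A law on $\RR$ is \emph{log-concave} if it is a point mass or has a log-concave density. This class is closed under weak limits~\cite{borell}. For a positive definite $r\times r$ matrix $A$, the discrete Gaussian $\mathcal N_{\ZZ}(A)$ gives $z\in\ZZ^r$ a mass proportional to $\exp(-z^\top Az/2)$.

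\section{Representations and Randomized Layers}\label{sec:model}

\subsection{Basic Definitions}

A \emph{task} is a random pair $(X,Y)$ with $X\in\RR^k$ and $Y$ in a finite set $\mathcal Y$. An \emph{encoder} is a Markov kernel $Q_{U|X}$, which we identify with its output $U$. Its IC is $I(X;U)$. Its cross-entropy risk under the best decoder is $H(Y)-I(Y;U)$.

\begin{definition}[IB curve]
For $0\le J\le I(X;Y)$, let
\[
\IB(J)\coloneqq\inf\{I(X;U):\ I(Y;U)\ge J\}.
\]
\end{definition}

This function is convex by time sharing, and satisfies $\IB(J)\ge J$ and $\IB(0)=0$. Quantizing $X$ shows that it is finite for $J<I(X;Y)$.

\begin{definition}[Emulation]
Let $V$ be an encoder with finitely many values. An encoder $U$ \emph{$\varepsilon$-emulates} $V$ if there is a map $f$ such that
\[
\|P_{X,f(U)}-P_{X,V}\|_{\TV}\le\varepsilon
\qquad\text{and}\qquad I(X;U)\le I(X;V)+\varepsilon .
\]
\end{definition}

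The first condition says that $V$ can be read from $U$. Given the first, the second says that $U$ contains little else, because $I(X;U|f(U))\to0$ as $\varepsilon\to0$. Neither condition refers to a label.

\subsection{Restricted Classes of Randomized Encoders}

\begin{definition}[Randomized layer]
Let $\nu$ be a law on $\RR$ with finite variance. A \emph{$\nu$-layer} is an encoder $U=(U_1,\dots,U_m)$ of the form
\begin{equation}\label{eq:layer}
U_j=\one\big[\langle w_j,X\rangle+\langle v_j,Z\rangle\ge b_j\big],
\end{equation}
where $Z$ is a finite vector of independent variables of law $\nu$, independent of $X$ and unknown to the decoder. The law $\nu$ is \emph{universal} if, whenever $\E\|X\|^2<\infty$, every encoder of $X$ with finitely many values is $\varepsilon$-emulated by a $\nu$-layer for every $\varepsilon>0$.
\end{definition}

Deterministic layers are the case of a point mass $\nu$.

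\begin{definition}[Log-concave encoder]
An encoder is \emph{log-concave} if, for almost every $u$, the posterior $P_{X|U=u}$ has a log-concave density with respect to $P_X$.
\end{definition}

\begin{lemma}\label{lem:prekopa}
Let $Z$ have independent log-concave coordinates, and let $U$ be the cell containing $(X,Z)$ in a countable partition into convex sets. Then $U$ is a log-concave encoder. In particular, this holds for every $\nu$-layer with log-concave $\nu$.
\end{lemma}
\begin{IEEEproof}
The posterior density is proportional to $Q_{U|X}(u|x)$. After constant coordinates of $Z$ are dropped, this is the integral over $z$ of a log-concave function of $(x,z)$. Such integrals are log-concave in $x$ by Pr\'ekopa's theorem~\cite{prekopa}.
\end{IEEEproof}

\subsection{Main Focus of this Work}

We let a layer act jointly on $n$ independent copies $(X^n,Y^n)$ of a task, and define
\[
\IB_\nu(J)\coloneqq\inf\Big\{\tfrac1n I(X^n;U):\ n\ge1,\ U\text{ is a $\nu$-layer on }X^n,\ I(Y^n;U)\ge nJ\Big\}.
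\]
The usual single-letter converse gives $\IB_\nu\ge\IB$~\cite{cw}. We ask when equality holds. The negative result concerns the following tasks.

\begin{definition}[Regular task]
A task is \emph{regular} if $X$ has a density that is bounded away from zero on every bounded subset of $\RR^k$, and $P_{Y|X}(y|x)>0$ for all $x$ and $y$.
\end{definition}

Gaussian mixtures are regular. So are logistic, probit and soft-max models with any continuous positive input density.

\section{A Dichotomy for the Injected Noise}\label{sec:main}

\begin{theorem}[Universality]\label{thm:universal}
Every law with finite variance that is not log-concave is universal.
\end{theorem}

\begin{theorem}[Log-concavity barrier]\label{thm:barrier}
For every regular task and every $0<J<I(X;Y)$ there is $c>0$ with the following property. For all $n\ge1$ and every log-concave encoder $U$ of $X^n$,
\[
I(Y^n;U)\ge nJ\quad\Longrightarrow\quad I(X^n;U)\ge n\big(\IB(J)+c\big).
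\]
\end{theorem}

The proofs are in Sections~\ref{sec:proof1} and~\ref{sec:proof2}.

\begin{corollary}[Dichotomy]\label{cor:dichotomy}
For a law $\nu$ with finite variance, the following are equivalent.
\begin{enumerate}
\item $\nu$ is not log-concave.
\item $\nu$ is universal.
\item $\IB_\nu(J)=\IB(J)$ for every task with $\E\|X\|^2<\infty$ and every $0<J<I(X;Y)$.
\item $\IB_\nu(J)=\IB(J)$ for some regular task and some $0<J<I(X;Y)$.
\end{enumerate}
In 3), block length $n=1$ suffices.
\end{corollary}
\begin{IEEEproof}
Theorem~\ref{thm:universal} gives 1)$\Rightarrow$2). Assume 2). By continuity of $\IB$ at $J$, some encoder $V$ has $I(Y;V)>J$ and $I(X;V)\le\IB(J)+\varepsilon$. A fine enough finite quantization of $V$ has the same two properties. An accurate enough emulation $U$ of it has $I(Y;U)\ge I(Y;f(U))\ge J$ and $I(X;U)\le\IB(J)+2\varepsilon$. This proves 3). Gaussian mixtures give 3)$\Rightarrow$4). Lemma~\ref{lem:prekopa} and Theorem~\ref{thm:barrier} give 4)$\Rightarrow$1).
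\end{IEEEproof}

\begin{remark}[A three-point example]
Let $X$ be uniform on $\{-1,0,1\}$ and let $V=|X|$. With Bernoulli noise, a layer can report the integer $X+2(Z_1+\dots+Z_s)$, using one unit per level. Its parity is $V$, and for large $s$ the sign of $X$ is hidden. With log-concave noise, $Q(u|0)\ge\min\{Q(u|{-1}),Q(u|1)\}$. A layer that confuses $-1$ with $1$ must then also confuse both with $0$.
\end{remark}

\begin{remark}[The noise must be shared]
Suppose that, in the same example, each unit has its own noise inputs. Each firing probability is monotone in $x$, and Bhattacharyya coefficients multiply over the units. Hence the coefficient between inputs $-1$ and $1$ is at most the one between $-1$ and $0$. A layer that reveals $|X|$ then reveals $X$, whatever the noise law.
\end{remark}

\section{Case Studies}\label{sec:cases}

\subsection{Dropout}

The feed-forward model of~\cite{vpr}, with threshold activations, is
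\[
U_j=\one\big[\langle w_j,\tilde X\odot Z\rangle\ge b_j\big].
\]
Here $\tilde X$ is the input layer, $\odot$ is the coordinatewise product, and $Z$ is a Bernoulli$(p)$ mask common to all units. Call the input layer \emph{replicated} if it consists of copies of $X$ and copies of the constant $1$. Some replication is needed for universality, since otherwise the mask erases part of the input.

\begin{corollary}\label{cor:dropout}
For every $p\in(0,1)$, Dropout layers with replicated input $\varepsilon$-emulate every encoder with finitely many values, for every $\varepsilon>0$ and every $X$ with $\E\|X\|^2<\infty$.
\end{corollary}

The proof is at the end of Section~\ref{sec:proof1}. The corollary applies to empirical distributions. Thus the criterion proposed in~\cite{vpr}, which is the empirical cross-entropy plus a multiple of $\sqrt{I(X;U)}$, has the same infimum over these layers as over all encoders when the decoder is unrestricted. This infimum does not depend on $p\in(0,1)$.

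\subsection{Restricted Boltzmann Machines and Convex Quantizers}

The hidden layer of an RBM is a $\nu$-layer with logistic $\nu$, which is log-concave. By Theorem~\ref{thm:barrier}, no choice of width and weights brings it arbitrarily close to an interior point of the IB curve of a regular task. The same holds for linear encoders with additive Gaussian, Laplace or uniform noise. It also holds for nearest-neighbor quantizers, winner-take-all layers and decision trees with linear splits, all of which have convex cells.

\subsection{Deep Networks}

Consider a ReLU network of any depth on $X^n$, followed by a threshold layer with output $U$. Independent log-concave noise may be added to any preactivation. Let $A$ record which ReLU units are active.

\begin{corollary}
In the setting of Theorem~\ref{thm:barrier}, if $I(Y^n;U)\ge nJ$ and $I(X^n;U)\le n(\IB(J)+c/2)$, then $I(X^n;A|U)\ge cn/2$.
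\end{corollary}
\begin{IEEEproof}
Each value of $(U,A)$ is described by affine inequalities in the input and the noise. Apply Lemma~\ref{lem:prekopa} and Theorem~\ref{thm:barrier} to $(U,A)$, and use the chain rule.
\end{IEEEproof}

Such a network can therefore approach the curve only if its activation pattern holds order $n$ nats that its output discards.

\section{Proof of Theorem~\ref{thm:universal}}\label{sec:proof1}

Fix $X$ with $\E\|X\|^2<\infty$, an encoder $V$ with values in $\{1,\dots,q\}$, and $\varepsilon\in(0,1/2)$. Until the last step we allow independent standard Gaussian noise inputs in addition to those of law $\nu$. A \emph{form} is an affine function of finitely many noise inputs. Forms never depend on $X$.

We first emulate $V$ by rounding a linear function of $X$ with a specially designed dither. We then obtain this dither from $\nu$ on a rare event. Finally, we run many trials and arrange that only one of them can be read.

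\subsection{Rounding with a Designed Dither}

\begin{lemma}\label{lem:round}
There are an $r\times k$ matrix $W$ and a square-integrable random vector $N\in\RR^r$, independent of $X$, such that $F\coloneqq\fl{WX+N}$ $\varepsilon$-emulates $V$.
\end{lemma}
\begin{IEEEproof}
Write $V$ as a function of $(X,\omega)$, where $\omega$ is uniform on $[0,1]$ and independent of $X$. Indicators of halfspaces span a dense subspace of $L^2(P_{X,\omega})$. Indeed, a function orthogonal to all of them defines a signed measure whose one-dimensional projections vanish, so its Fourier transform vanishes. For an affine function $l$ of $(X,\omega)$, we have $\fl{tl}\to-\one[l<0]$ in $L^2$ as $t\downarrow0$. Hence, for any $\sigma>0$, there are $W$ and $a,u,b\in\RR^r$ such that
\[
B\coloneqq\fl{WX+u\omega+b}\qquad\text{satisfies}\qquad\E(\langle a,B\rangle-V)^2\le\sigma^4 .
\]
Let $A=aa^\top/\sigma^2+\alpha I$, with $\alpha>0$ so small that $\alpha\E\|B\|^2\le\sigma^2$. Take $R\sim\mathcal N_{\ZZ}(A)$ independent of $(X,\omega)$ and put $N=u\omega+b+R$. Then $F=B+R$.

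By Lemma~\ref{lem:aux}(b), $\E\langle a,R\rangle^2\le a^\top A^{-1}a\le\sigma^2$. The element of $\{1,\dots,q\}$ nearest to $\langle a,F\rangle$ therefore differs from $V$ with probability at most $4(\sigma^4+\sigma^2)$. The same lemma, applied conditionally on $V$, gives
\[
I(X;F)-I(X;V)\le I(B;B+R|V)\le\frac{\E(\langle a,B\rangle-V)^2}{\sigma^2}+\alpha\E\|B\|^2\le2\sigma^2 .
\]
It remains to take $\sigma$ small.
\end{IEEEproof}

\subsection{Distilling the Noise}

This is the only step that uses the failure of log-concavity.

\begin{lemma}[Distillation]\label{lem:distill}
Let $\Lambda$ be a law on a Euclidean space with finite second moment, and let $\eta>0$. There are vectors of forms $\xi$ and $L$, where $L$ has a positive density, and a closed cube $C$ of positive volume, such that
\[
\mathsf W_2\big(P_{\xi|L=y},\Lambda\big)\le\eta\qquad\text{for all }y\in C.
\]
\end{lemma}
\begin{IEEEproof}
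Let $L=L_0+G$, where $L_0$ is a vector of forms and $G$ is a fresh standard Gaussian vector. Conditioning on $L=y$ reweights the law of the other inputs by $\exp(-\|L_0-y\|^2/2)$. By dominated convergence, $P_{\xi|L=y}$ is $\mathsf W_2$-continuous in $y$. It thus suffices to show that $\Lambda$ lies in the $\mathsf W_2$-closure $\mathcal G$ of the laws $P_{\xi|L=0}$.

These laws are closed under products, under affine images, and under reweighting by $\exp(-\|l\|^2/2)$ with $l$ affine. All three operations are $\mathsf W_2$-continuous, so $\mathcal G$ is closed under them too.

We first find a fair bit in $\mathcal G$. Since log-concavity passes to weak limits, the density $\varphi$ of $\nu*\mathcal N(0,\sigma^2)$ is not log-concave for some $\sigma>0$. It is positive, bounded and continuous, so $\varphi(a+h)\varphi(a-h)>\varphi(a)^2$ for some $a$ and $h$. Define the even function
\[
\rho_\kappa(t)=\varphi(a+t)\varphi(a-t)e^{-\kappa t^2}.
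\]
For small $\kappa>0$ its maximum is not at $0$. The function $\kappa\mapsto\max_t\log\rho_\kappa(t)$ is convex, and each maximizer $t$ gives it the subgradient $-t^2$. Choose a small $\kappa$ at which it is differentiable. Then $\rho_\kappa$ has exactly two maximizers $\pm t_0$.

Take $\xi\sim\mathcal N(0,1/(2M\kappa))$, and let $L_0$ have the $2M$ coordinates
\[
(Z_i-a-\xi)/\sigma,\qquad(Z_i'-a+\xi)/\sigma,\qquad i=1,\dots,M,
\]
with independent $Z_i,Z_i'\sim\nu$. Integrating out these variables shows that $P_{\xi|L=0}$ has density proportional to $\rho_\kappa^M$. As $M\to\infty$ this law converges in $\mathsf W_2$ to the uniform law on $\{\pm t_0\}$, by symmetry and the Gaussian decay of $\rho_\kappa$.

It follows that $\mathcal G$ contains the uniform law on $\{0,1\}^s$. Given positive probabilities $p_1,\dots,p_s$, reweight this law by
\[
\exp\Big(-M\big(\textstyle\sum_ib_i-1\big)^2-\sum_ib_i^2\log(1/p_i)\Big)
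\]
and let $M\to\infty$. The limit gives mass $p_i$ to the $i$-th basis vector. Its affine images include all finitely supported laws, and these are $\mathsf W_2$-dense.
\end{IEEEproof}

\subsection{Independent Trials}\label{sec:trials}

Take $W$, $N$, $F$ and the decoding map $f$ from Lemma~\ref{lem:round}. Choose parameters in the following order.
\begin{enumerate}
\item Choose $\delta\in(0,1)$ so that, for every $e\in[0,\delta)^r$, the vector $\fl{WX+N+e}-F\in\{0,1\}^r$ is nonzero with probability at most $\varepsilon$ and has entropy at most $\varepsilon$. This is possible because the floor is monotone and right-continuous. Choose $\sigma>0$ with $\PP(\|\sigma G\|_\infty\ge1/4)\le\varepsilon$ for $G\sim\mathcal N(0,I_r)$.
\item Choose $\tau$ with $\exp(-\tau(\delta/2)^r)\le\varepsilon$.
\item Choose $\alpha>0$ with $2\alpha(\tau+1)(\E\|WX+N\|^2+r)\le\varepsilon$. Let $\Lambda$ be the law of $(N,R)$, where $R\sim\mathcal N_{\ZZ}(\alpha I)$ is now a new vector independent of $N$.
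\item For a small $\eta>0$, take $\xi=(N',R')$, $L$ and $C$ from Lemma~\ref{lem:distill}. Put $T=\lceil\tau/\PP(L\in C)\rceil$.
\item Choose $\lambda\ge1$ with $T\,\E\|WX\|^2/(2\lambda^2)\le\varepsilon$.
\end{enumerate}

For $t=1,\dots,T$, take independent copies $(N_t',R_t',L_t)$ and independent vectors $K_t\sim\mathcal N(0,\lambda^2I_r)$ and $G_t\sim\mathcal N(0,I_r)$. Define
\begin{equation}\label{eq:O}
O_t=\fl{WX+N_t'+R_t'+K_t},\qquad S_t=R_t'+\sigma G_t,\qquad O=(O_1,\dots,O_T).
\end{equation}
Trial $t$ is \emph{open} if $L_t\in C$. It is \emph{good} if it is open and $K_t-\fl{K_t}\in[0,\delta)^r$. Let $t^*$ be the first good trial, if there is one. Define the side information
\[
\Pi=\big(L_t,\ K_t\one[t\text{ is open}]\big)_{t\le T},\qquad\Xi=\big(S_t\one[t=t^*]\big)_{t\le T}.
\]

\begin{lemma}\label{lem:trials}
If $\eta$ is small enough, then $(O,\Pi,\Xi)$ $5\varepsilon$-emulates $V$.
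\end{lemma}
\begin{IEEEproof}
The expected number of open trials lies in $[\tau,\tau+1]$. Since $\lambda\ge1$, the fractional part of each coordinate of $K_t$ has a density between $1/2$ and $2$. So a good trial exists with probability at least $1-\varepsilon$.

For each open trial, construct $(N_t,R_t)$ with conditional law $\Lambda$ given $L_t$, such that
\[
\E\big[\|(N_t',R_t')-(N_t,R_t)\|^2\,\big|\,L_t\big]\le\eta^2 .
\]
Optimal couplings can be chosen measurably~\cite[Cor.~5.22]{villani}. We do this independently across trials, and independently of $X$ and of all $K_t,G_t$. Put $\bar O_t=\fl{WX+N_t+R_t+K_t}$ for open trials and $\bar O_t=O_t$ for the others. Put $\bar\Xi=(R_t\one[t=t^*])_t$.

We have $\int_0^1|\fl{y+z+e}-\fl{y+z}|\,dz=|e|$ for real $y$ and $e$. Averaging over $K_t$ therefore gives
\begin{equation}\label{eq:close}
\E\big[\|O_t-\bar O_t\|_1\,\big|\,t\text{ is open}\big]\le4\sqrt r\,\eta .
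\end{equation}

\emph{Decoding.} Subtract from $O_{t^*}$ both $\fl{K_{t^*}}$ and the integer vector nearest to $S_{t^*}$. By~\eqref{eq:close} and choice 1), the result equals $\fl{WX+N_{t^*}}$ except with probability $3\varepsilon+o(1)$ as $\eta\to0$. This includes the event that no trial is good. Given that $t^*$ exists, $(X,N_{t^*})$ has the law of $(X,N)$. Applying $f$ gives the total variation condition.

\emph{Information.} Condition on $\Pi$, which is independent of $X$ and determines $t^*$. The observations $\bar O_t$ for $t\ne t^*$, and $(\bar O_{t^*},R_{t^*})$, are independent given $X$. By Lemma~\ref{lem:aux}(c), we may add their contributions.
\begin{itemize}
\item A trial that is not open is masked by $K_t$. By Lemma~\ref{lem:aux}(a) it contributes at most $\E\|WX\|^2/(2\lambda^2)$.
\item An open trial other than $t^*$ is masked by the integer vector $R_t$. By Lemma~\ref{lem:aux}(b) it contributes at most $2\alpha(\E\|WX+N\|^2+r)$.
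\item Trial $t^*$ contributes $I(X;\fl{WX+N+e})$ for some $e\in[0,\delta)^r$, which is at most $I(X;F)+\varepsilon$.
\end{itemize}
Hence $I(X;\bar O,\Pi,\bar\Xi)\le I(X;F)+3\varepsilon\le I(X;V)+4\varepsilon$. By the chain rule and Lemma~\ref{lem:aux}(a),
\[
I(X;O,\Xi\,|\,\bar O,\Pi,\bar\Xi)\le(\tau+1)\Big[H(O_1-\bar O_1\,|\,\text{trial 1 is open})+\frac{\eta^2}{2\sigma^2}\Big].
\]
This tends to $0$ with $\eta$, by~\eqref{eq:close} and Lemma~\ref{lem:aux}(d).
\end{IEEEproof}

\subsection{Conditional Disclosure by Hyperplanes}

The side information $(\Pi,\Xi)$ is adaptive: $K_t$ is shown only in open trials, and $S_t$ only in the first good one. A layer evaluates all of its units at once. We now remove the adaptivity, keeping $O$ fixed.

A \emph{measurement} consists of an atomless form $\psi$ and a closed interval of positive length, its \emph{window}. It reports the point of the window nearest to $\psi$. The window may be $\RR$. A \emph{panel} $\Theta$ is a finite list of measurements. A \emph{box} of $\Theta$ is an event $\{\psi_i\in J_i,\ i=1,\dots,s\}$, where each $\psi_i$ belongs to a measurement of $\Theta$ and $J_i$ is a closed subinterval of its window. The indicator of a box is almost surely a function of $\Theta$.

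We need a continuity estimate. Given all the noise, $O$ is determined by $\fl{WX}$ and $Tr$ carry bits. Its entropy is then at most $H_0\coloneqq H(\fl{WX})+Tr\log2<\infty$. Let $\Theta_a$ and $\Theta_b$ be functions of the noise. Suppose that $\Theta_a$ is a function of $\Theta_b$ outside a noise event of probability at most $\gamma\le1/2$. Then
\begin{equation}\label{eq:robust}
I(X;O,\Theta_a)\le I(X;O,\Theta_b)+h_2(\gamma)+\gamma H_0 .
\end{equation}
To see this, bound $I(X;\Theta_a|O,\Theta_b)$ by first revealing whether the event occurs, at cost at most $h_2(\gamma)$. If it does not occur, $\Theta_a$ adds nothing. If it does, $O$ and all the noise together carry at most $H_0$ nats about $X$.

\begin{lemma}[Conditional disclosure]\label{lem:disclose}
Let $E$ be a box of a panel $\Theta$, let $S$ be a form, and let $\gamma>0$. Using fresh Gaussian inputs, one can extend $\Theta$ to a panel $\Theta'$ with the following properties.
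\begin{enumerate}
\item There is a box $E'\subseteq E$ of $\Theta'$ with $\PP(E\setminus E')\le\gamma$, such that $S$ is a linear combination of the forms that define $E'$.
\item For every function $\Upsilon$ of the old noise inputs,
\[
I(X;O,\Theta',\Upsilon)\le I(X;O,\Theta,S\one_E,\Upsilon)+\gamma .
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Write $E=\{\psi_i\in J_i,\ i\le s\}$. We may assume $\PP(E)>0$. Take fresh independent $M_i\sim\mathcal N(0,v)$, with $\E S^2/(2v)\le\gamma/2$. Add the measurement of $S+\sum_iM_i$ with window $\RR$. For each $i$, add the measurement of $\psi_i+\theta M_i$ with window $J_i$.

Let $E'$ be the event that $E$ holds and every new form lies in its window. The forms defining $E'$ determine each $M_i$ linearly, and hence $S$. Since $\psi_i$ is atomless, $\psi_i$ and $\psi_i+\theta M_i$ lie strictly on the same side of each endpoint of $J_i$, for all $i$, with probability tending to one as $\theta\downarrow0$. This proves 1).

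On that event, $\Theta'$ is a function of
\[
\Theta^*=\Big(\Theta,\ \big(M_i\one[\psi_i\in J_i]\big)_{i\le s},\ S+\sum_{i:\,\psi_i\notin J_i}M_i\Big).
\]
Given $\Theta$, the disclosed $M_i$ are independent of $X$, of the old noise and of the other $M_i$. The last entry equals $S$ on $E$. Off $E$, it is $S$ plus an independent Gaussian of variance at least $v$. Lemma~\ref{lem:aux}(a) gives
\[
I(X;O,\Theta^*,\Upsilon)\le I(X;O,\Theta,S\one_E,\Upsilon)+\gamma/2 .
\]
Now 2) follows from~\eqref{eq:robust} for small $\theta$.
\end{IEEEproof}

Fix a small $\gamma>0$. We apply the lemma in two rounds. In each round the tolerances of the finitely many applications add up to at most $\gamma$.

\emph{First round.} Start from the panel that measures all coordinates of all $L_t$ with window $\RR$. Disclose each coordinate of $K_t$ on the box $\{L_t\in C\}$, and call the resulting panel $\Theta_1$. An intersection of boxes is a box. So there are boxes $E_t\subseteq\{L_t\in C\}$ of $\Theta_1$ whose forms determine $K_t$, and with probability at least $1-\gamma$ the box $E_t$ holds for every open $t$. Applying property 2) repeatedly, from the last disclosure to the first, gives
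\begin{equation}\label{eq:round1}
I(X;O,\Theta_1,\Xi)\le I(X;O,\Pi,\Xi)+\gamma .
\end{equation}

\emph{Second round.} Fix $t$ and a set $\mathcal T$ of trials. Consider the event that the open trials are exactly those in $\mathcal T$, that $E_s$ holds for all $s\in\mathcal T$, and that $t^*=t$. It says that a fixed list of forms of $\Theta_1$ lies in a Borel subset of the product of their windows. It can therefore be approximated in probability by finite unions of boxes. Taking the union over $\mathcal T$, we obtain finite unions of boxes $D_t$ with
\[
\sum_t\PP\big(D_t\triangle\{t^*=t\}\big)\le2\gamma .
\]
Disclose each coordinate of $S_t$ on each box of $D_t$, and call the resulting panel $\Theta_2$. By property 2), then~\eqref{eq:robust}, then~\eqref{eq:round1},
\begin{align*}
I(X;O,\Theta_2)&\le I\big(X;O,\Theta_1,(S_t\one_{D_t})_t\big)+\gamma\\
&\le I(X;O,\Pi,\Xi)+2\gamma+h_2(2\gamma)+2\gamma H_0 .
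\end{align*}
By property 1), $(\Pi,\Xi)$ is a function of $\Theta_2$ except with probability $O(\gamma)$. For small $\gamma$, Lemma~\ref{lem:trials} now shows that $(O,\Theta_2)$ $6\varepsilon$-emulates $V$.

\subsection{Passing to a Finite Layer}

Compare each coordinate of $WX+N_t'+R_t'+K_t$ with every integer in $[-j,j]$. Compare each form of $\Theta_2$ with every point of $2^{-j}\ZZ\cap[-j,j]$ in the interior of its window. These finitely many threshold units are functions of $(O,\Theta_2)$, so their IC is no larger. As $j\to\infty$, the $\sigma$-fields that they generate increase to that of $(O,\Theta_2)$. The decoded value is thus approximated in probability by functions of the units. For large $j$ the layer $7\varepsilon$-emulates $V$.

Finally, replace each Gaussian input by a standardized sum of $M$ new inputs of law $\nu$, which is not a point mass. Fix $x$ and the original inputs of law $\nu$. Each unit either does not involve the Gaussian inputs, or has a boundary of Gaussian measure zero. By the central limit theorem and dominated convergence, $Q_{U|X}(u|x)$ converges to its former value for all $u$ and $x$ as $M\to\infty$. The alphabet is finite, so $P_{X,U}$ converges in total variation and $I(X;U)$ converges. For large $M$ we have a $\nu$-layer that $8\varepsilon$-emulates $V$. This proves Theorem~\ref{thm:universal}.\hfill$\blacksquare$

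\begin{IEEEproof}[Proof of Corollary~\ref{cor:dropout}]
The masked constants supply inputs of law Bernoulli$(p)$, which is not log-concave. In the last step above, also replace $X$ by the sum of $M$ masked copies divided by $pM$. This converges to $X$ in probability. Every unit that involves $X$ contains a Gaussian term from some $K_t$, so the kernel has the same limit as before.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:barrier}}\label{sec:proof2}

Write $P=P_X$. We will see that optimal posteriors have bounded log-densities with respect to $P$, whereas a bounded concave function on $\RR^k$ is constant. The difficulty is to make this conflict uniform in $n$. Integrating out coordinates destroys log-concavity when $P$ is not log-concave, so Pr\'ekopa's theorem does not apply. The next lemma replaces it.

\subsection{Log-Concave Posteriors Are Far from Bounded Tilts}

For a bounded measurable $g$ on $\RR^k$, let $\pi[g]$ be the probability measure proportional to $e^gP$.

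\begin{lemma}\label{lem:midpoint}
Let the task be regular, and let $g$ be bounded, measurable and not almost everywhere constant. There is $\kappa>0$ with the following property. For all $m$, all bounded measurable $g_1,\dots,g_m$, and every probability measure $\mu=\ell P^m$ with log-concave $\ell$,
\[
\KL\Big(\mu\,\Big\|\,\bigotimes_{i=1}^m\pi[g_i]\Big)\ge\kappa\,\#\{i:\ \|g_i-g\|_\infty\le\kappa\}.
\]
\end{lemma}
\begin{IEEEproof}
\emph{A witness of non-concavity.} For a law $\rho$ with a bounded, compactly supported density, let $\rho'$ be the law of the midpoint of two independent samples. It is a law of the same kind. We claim that some $\rho$ has
\[
\Delta\coloneqq\int g\,d\rho-\int g\,d\rho'>0 .
\]
Otherwise $\int g\,d\rho\le\int g\,d\rho'$ for all $\rho$. The same then holds for translates of $g$, and so for any Gaussian smoothing $\tilde g$ of $g$. Iteration and the law of large numbers show that $\int\tilde g\,d\rho$ is at most the value of $\tilde g$ at the mean of $\rho$. Thus $\tilde g$ is concave and bounded, hence constant. This forces $g$ to be constant almost everywhere, a contradiction.

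\emph{Reduction.} It suffices to prove a bound $\kappa_0m$ when $\|g_i-g\|_\infty\le\Delta/4$ for all $i$. The general case follows, with $\kappa=\min\{\kappa_0,\Delta/4\}$, by conditioning on the other coordinates. This uses the chain rule and the fact that sections of $\ell$ are log-concave.

Let $\pi_i=\pi[g_i]$, and add a constant to $g_i$ so that $\pi_i=e^{g_i}P$. Put $D=\KL(\mu\|\bigotimes_i\pi_i)$, which we may assume finite. By regularity, a constant $C\ge1$ depending only on $P$, $g$ and $\rho$ bounds $|g_i|$, $d\rho/d\pi_i$ and $d\rho'/d\pi_i$. Let
\[
\epsilon=\min\Big\{\frac1{2C},\frac{\Delta}{4C^2}\Big\},\qquad\pi_i'=\pi_i+\epsilon(\rho'-\rho).
\]
Then $d\pi_i'/d\pi_i\in[1/2,3/2]$ and $\KL(\pi_i'\|\pi_i)\le\epsilon^2C^2\le\epsilon\Delta/4$.

\emph{A coupling.} Draw $X^+\sim\mu$. Erase its coordinates independently, the $i$-th with probability $\epsilon\,(d\rho/d\pi_i)(X_i^+)$, and call the result $T$. Let $X^-$ be a conditionally independent copy of $X^+$ given $T$, and let $X^0=(X^++X^-)/2$. Write $\Gamma$ for the law of $(T,X^+,X^-)$. Write $\Gamma_0$ for the same law when $\mu$ is replaced by $\bigotimes_i\pi_i$.

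The erasure channel is the same under both laws. By the chain rule, $D$ is the sum of a term for $T$ and a term for $X^+$ given $T$. In $\KL(\Gamma\|\Gamma_0)$ the second term appears twice, so
\begin{equation}\label{eq:2D}
\KL(\Gamma\|\Gamma_0)\le2D .
\end{equation}
Under $\Gamma_0$ the coordinates are independent. Each is erased with probability $\epsilon$, and in that case $X_i^+$ and $X_i^-$ are independent with law $\rho$. Hence $X^0$ has law $\bigotimes_i\pi_i'$ under $\Gamma_0$. If $\mu'$ is its law under $\Gamma$, data processing gives $\KL(\mu'\|\bigotimes_i\pi_i')\le2D$.

\emph{Use of log-concavity.} Both $X^+$ and $X^-$ have law $\mu$. The variational formula for relative entropy and the concavity of $\log\ell$ give
\[
\KL(\mu'\|P^m)\ge\E_\Gamma\log\ell(X^0)\ge\E_\Gamma\log\ell(X^+)=D+\E_\Gamma\sum_ig_i(X_i^+).
\]
On the other hand,
\[
\KL(\mu'\|P^m)\le2D+\E_\Gamma\sum_i\Big(g_i+\log\frac{d\pi_i'}{d\pi_i}\Big)(X_i^0).
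\]
Therefore $\E_\Gamma\sum_i\phi_i\le D$, where
\[
\phi_i=g_i(X_i^+)-g_i(X_i^0)-\log\frac{d\pi_i'}{d\pi_i}(X_i^0).
\]
Under $\Gamma_0$ the $\phi_i$ are independent and bounded in absolute value by $2C+1$. Their means are at least $\epsilon\Delta/2-\KL(\pi_i'\|\pi_i)\ge\epsilon\Delta/4$. By Lemma~\ref{lem:aux}(e) and~\eqref{eq:2D},
\[
D\ge m\epsilon\Delta/4-2(2C+1)\sqrt{mD}.
\]
This bounds $D/m$ below by a positive constant.
\end{IEEEproof}

\subsection{The Dual Problem}

Let $\beta$ be a subgradient of $\IB$ at $J$. It is positive because $\IB(J)>0=\IB(0)$. For $q$ in the probability simplex on $\mathcal Y$, let
\[
d(x,q)=-\sum_yP_{Y|X}(y|x)\log q(y).
\]
By regularity, $e^{-\beta d(x,q)}$ is continuous in $q$ and vanishes on the boundary of the simplex. It lies between $\min_yq(y)^\beta$ and $1$.

Maximize $\E\log\int e^{-\beta d(X,q)}\,\zeta(dq)$ over probability measures $\zeta$ on the simplex. This functional is upper semicontinuous by Fatou's lemma, and is not identically $-\infty$. So a maximizer $\zeta$ exists, and it gives positive mass to the interior. Define
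\[
\Phi(x)=\int e^{-\beta d(x,q)}\,\zeta(dq),\qquad\Ls=-\E\log\Phi(X),
\]
\[
g_q=-\beta d(\cdot,q)-\log\Phi,\qquad s(q)=\E e^{g_q(X)}.
\]
The function $\Phi$ is at most $1$ and is bounded away from zero. Hence $g_q$ is bounded for interior $q$, and depends continuously on such $q$ in the supremum norm. The function $s$ is continuous and vanishes on the boundary. Differentiating the functional from $\zeta$ toward the point mass at $q$ shows that $s(q)\le1$.

Consider the encoder that outputs $q$ with law $e^{g_q(x)}\zeta(dq)$. It satisfies
\[
I(X;U)+\beta H(Y|U)\le\E[g_U(X)+\beta d(X,U)]=\Ls .
\]
The subgradient inequality then gives
\begin{equation}\label{eq:tangent}
\IB(J)+\beta\big(H(Y)-J\big)\le\Ls .
\end{equation}

Now let $U'$ be any encoder of $X^m$, with posterior $\mu=P_{X^m|U'}$. Let $q_1,\dots,q_m$ be functions of $U'$ with values in the interior of the simplex. Expanding the relative entropy, and using that $\mu$ averages to $P^m$, gives
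\begin{equation}\label{eq:identity}
I(X^m;U')+\beta\sum_i\E d(X_i,q_i)-m\Ls
=\E\Big[\KL\Big(\mu\,\Big\|\bigotimes_i\pi[g_{q_i}]\Big)+\sum_i\log\frac1{s(q_i)}\Big].
\end{equation}
Both terms on the right are nonnegative. In particular, every encoder of $X$ has $I(X;U)+\beta H(Y|U)\ge\Ls$.

\subsection{Reduction to Separate Decoders}

Suppose the theorem is false. Then for arbitrarily small $c>0$ there are $n$ and a log-concave encoder $U$ with $I(Y^n;U)\ge nJ$ and $I(X^n;U)\le n(\IB(J)+c)$.

By taking independent copies, we may assume $n\ge1/\sqrt c$. We may also permute the $n$ inputs uniformly at random and include the permutation in $U$. Both operations preserve log-concavity and the two inequalities. After the second, $H(Y_i|U,Y_A)$ depends only on $|A|$ for $i\notin A$. Put
\[
a_i=I(X_i;U,X^{i-1}),\qquad h_i=H(Y_i|U,Y^{i-1}).
\]
The $h_i$ are nonincreasing. Also $(U,Y^{i-1})$ is an encoder of $X_i$ whose IC is at most $a_i$. With~\eqref{eq:tangent}, this yields
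\begin{equation}\label{eq:each}
a_i+\beta h_i\ge\Ls\ \text{ for every }i,\qquad\sum_{i=1}^n(a_i+\beta h_i)\le n(\Ls+c).
\end{equation}

Let $\bar h_m$ be the average of the last $m$ of the $h_i$. Then $\bar h_m\le\bar h_n\le H(Y)-J$, and
\[
\frac{h_{n-m+1}-\bar h_m}{m-1}=\bar h_m-\bar h_{m-1}.
\]
Sum this over $\lceil\sqrt c\,n\rceil<m\le n$. The right side sums to at most $\log|\mathcal Y|$, and the weights $1/(m-1)$ sum to at least $\log(1/(2\sqrt c))$. So some $m>\sqrt c\,n$ satisfies
\[
h_{n-m+1}-\bar h_m\le c'\coloneqq\frac{\log|\mathcal Y|}{\log(1/(2\sqrt c))}.
\]

Let $B$ be the last $m$ indices and $A$ the others. Then $U'=(U,X_A,Y_A)$ is a log-concave encoder of $X_B$, since its posterior densities are proportional to sections of those of $U$. For $i\in B$, let $q_i=P_{Y_i|U,Y_A}$. This is interior by regularity, and $\E d(X_i,q_i)=h_{n-m+1}$. Moreover $I(X_B;U')=\sum_{i\in B}a_i$. From~\eqref{eq:identity} and~\eqref{eq:each} we get
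\begin{equation}\label{eq:small}
\frac1m\E\Big[\KL\Big(\mu\,\Big\|\bigotimes_{i\in B}\pi[g_{q_i}]\Big)+\sum_{i\in B}\log\frac1{s(q_i)}\Big]\le c''\coloneqq\sqrt c+\beta c',
\end{equation}
where $\mu=P_{X_B|U'}$. We also have
\begin{equation}\label{eq:informative}
H(Y_i|U')\le h_{n-m+1}\le H(Y)-J+c'\qquad\text{for all }i\in B .
\end{equation}

\subsection{Conclusion of the Proof}

Fix $\tau>0$, and let $\mathcal K$ be the set of $q$ with $s(q)\ge1/2$ and $\|\pi[g_q]-P\|_{\TV}\ge\tau$. It is a compact subset of the interior of the simplex. For $q\in\mathcal K$, the function $g_q$ is not almost everywhere constant. Lemma~\ref{lem:midpoint} and a finite cover of $\mathcal K$ give $\kappa_\tau>0$, independent of $c$, such that
\[
\KL\Big(\mu\,\Big\|\bigotimes_{i\in B}\pi[g_{q_i}]\Big)\ge\kappa_\tau\,\#\{i\in B:\ q_i\in\mathcal K\}.
\]
By~\eqref{eq:small}, the expected fraction of indices with $q_i\in\mathcal K$ is at most $c''/\kappa_\tau$. The expected fraction with $s(q_i)<1/2$ is at most $c''/\log2$.

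Let $\mu_i$ be the marginals of $\mu$. Relative entropy to a product dominates the sum of the marginal relative entropies. Pinsker's inequality and the triangle inequality therefore give
\[
\frac1m\sum_{i\in B}\E\|\mu_i-P\|_{\TV}\le\sqrt{c''/2}+\tau+\frac{c''}{\kappa_\tau}+\frac{c''}{\log2}.
\]
Since $\tau$ is arbitrary, the left side tends to $0$ as $c\to0$. The posterior of $Y_i$ given $U'$ is the image of $\mu_i$ under $P_{Y|X}$. By uniform continuity of entropy on the simplex, the average of $H(Y_i|U')$ over $B$ tends to $H(Y)$. This contradicts~\eqref{eq:informative} and proves Theorem~\ref{thm:barrier}.\hfill$\blacksquare$

\section{Summary and Further Observations}\label{sec:summary}

For a threshold layer of unrestricted width, one property of the noise law decides whether the optimal tradeoff between cross-entropy and IC can be approached. Without noise, or with log-concave noise, it cannot be approached on any regular task. With any other noise of finite variance, the layer emulates every encoder with finite output. The strength of the noise plays no part, since the weights can rescale it.

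These are statements about what can be represented. We give no useful bound on the width in Theorem~\ref{thm:universal}, and we do not claim that training finds such layers or that they generalize from finite samples. The constant in Theorem~\ref{thm:barrier} comes from compactness and may be small. That theorem also needs an input density on all of $\RR^k$. It leaves open whether deterministic layers acting on long blocks can approach the IB curve when the inputs are binary.

\appendices
\section{Auxiliary Results}

\begin{lemma}\label{lem:aux}
The following hold.
\begin{itemize}
\item[(a)] If $G\sim\mathcal N(0,vI)$ is independent of $(X,S,\Upsilon)$, then $I(X;S+G|\Upsilon)\le\E\|S\|^2/(2v)$.
\item[(b)] If $R\sim\mathcal N_{\ZZ}(A)$, then $\E R=0$ and $\mathrm{Cov}(R)\preceq A^{-1}$. If $B\in\ZZ^r$ is square-integrable and independent of $R$, then $I(B;B+R)\le\mathrm{tr}(A\,\mathrm{Cov}(B))$.
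\item[(c)] If $U_1,\dots,U_T$ are independent given $X$, then $I(X;U_1,\dots,U_T)\le\sum_tI(X;U_t)$.
\item[(d)] For fixed $r$, a random vector $B\in\ZZ^r$ with $\E\|B\|_1<\infty$ has finite entropy, and $H(B)\to0$ as $\E\|B\|_1\to0$.
\item[(e)] If $\phi_1,\dots,\phi_m\in[-b,b]$ are independent under $\Gamma_0$, then for every $\Gamma$,
\[
\E_{\Gamma_0}\sum_i\phi_i-\E_\Gamma\sum_i\phi_i\le b\sqrt{2m\,\KL(\Gamma\|\Gamma_0)}.
\]
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) The information is at most $\E\,\KL(\mathcal N(S,vI)\|\mathcal N(0,vI))$.

(b) The mean vanishes by symmetry. By Poisson summation, $\sum_z\exp(-(z-y)^\top A(z-y)/2)$ is largest at $y=0$; see~\cite{banaszczyk}. Completing the square gives $\E e^{\langle\theta,R\rangle}\le e^{\theta^\top A^{-1}\theta/2}$, which implies the covariance bound. For $h\in\ZZ^r$, direct computation gives $\KL(P_{R+h}\|P_R)=h^\top Ah/2$. Let $B'$ be an independent copy of $B$. By convexity of relative entropy, as in the pairwise bound on the IC in~\cite{vpr},
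\[
I(B;B+R)\le\tfrac12\E(B-B')^\top A(B-B')=\mathrm{tr}(A\,\mathrm{Cov}(B)).
\]

(c) This follows from the chain rule.

(d) Comparison with the law proportional to $e^{-t\|z\|_1}$ gives $H(B)\le t\,\E\|B\|_1+r\log\coth(t/2)$ for every $t>0$.

(e) By the variational formula and Hoeffding's lemma, the left side is at most $\KL(\Gamma\|\Gamma_0)/t+mtb^2/2$ for every $t>0$. Optimize over $t$.
\end{IEEEproof}

\end{document}
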